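# A Square-Root Law for the Oscillations of Deterministic Accelerated Algorithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the objective must oscillate when a smooth convex function on $\mathbb R^n$, $n\ge2$, is minimized much faster than by gradient descent. An oscillation is a peak in the sequence of objective values at the points where the function and its gradient are measured. Assume quadratic growth with condition number $\kappa\ge Cn^4$. Then every deterministic algorithm that reduces the error by a small factor $\varepsilon$ within $c\kappa n^{-4}\ln(1/\varepsilon)$ measurements oscillates $\Omega(\sqrt n\ln(1/\varepsilon))$ times on some objective, whatever switching logic it uses. We match this count by uniting local walks along level sets with global jumps to centers of gravity. The resulting algorithm has Nesterov's complexity up to a factor $n^{O(n)}\ln^2\kappa$. Randomization makes the dependence on $n$ polynomial, but the lower bound is proved only for deterministic algorithms. For convex objectives with a bounded initial sublevel set, the rate $N^{-p}$ with $1<p<2$ costs $\Theta((p-1)\sqrt n\ln N)$ oscillations, once $N$ is large in terms of $n$ and $p$.

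## 1 Introduction

### 1.1 Background and Motivation

Momentum speeds up the minimization of a smooth convex function $L$. Nesterov's method improves the rate of gradient descent from $1/N$ to $1/N^2$ [2]. With restarts, it needs order $\sqrt\kappa$ rather than $\kappa$ steps to halve the error under quadratic growth. Unlike gradient descent, it lets the objective rise and fall.

Many designs address this behavior. Restart rules discard harmful momentum [3], [4], and hybrid resets provide uniform stability [5]. Other methods produce a monotone output sequence or subsequence while measuring at further points whose values are not controlled [6], [7]. Hustig-Schultz and Sanfelice [1] let a supervisor switch from Nesterov's method to a strongly damped heavy ball near the minimizer. Their aim is fast convergence without oscillations, for convex objectives with quadratic growth. The local exponent that they prove is proportional to the growth constant, as it is for gradient descent.

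This raises the question of whether a better supervisor could keep an accelerated rate and confine the oscillations to a finite transient. If it cannot, one would like to know how many oscillations are needed. In feedback optimization the dimension is fixed, and the plant must visit the points at which measurements are taken. We therefore fix $n$ and count oscillations along all measurement points.

The lower bounds that we know concern other resources: oracle calls [8], [9], rounds of parallel queries [10], and step-size schedules [11]. Coordinatewise monotonicity of the query points is studied in [12], for separable objectives with bandit feedback. On the positive side, the center of gravity method [13], [14] uses $O(n\ln(1/\varepsilon))$ queries on a bounded domain, so it has at most that many oscillations. We know of no earlier bound that is sublinear in $n$ and logarithmic in $1/\varepsilon$ for an accelerated algorithm.

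### 1.2 Contributions

1) *A lower bound for all deterministic algorithms.* On ill-conditioned problems, beating the gradient descent bound by a factor $Cn^4$ forces $\Omega(\sqrt n)$ oscillations per halving of the error. A bounded number of oscillations is thus impossible even in the plane. We use a resisting oracle [8] and local smoothing [9]. The new step is to show that a nonincreasing run of queries must either stall or be turned upward (Lemma 3.6).

2) *A matching algorithm.* Order $\sqrt n$ oscillations per halving suffice at Nesterov's complexity, up to logarithms and a factor depending on $n$. The algorithm draws on centers of gravity and on Huard's method of centers [15]. The count $\sqrt n\ln(1/\varepsilon)$ is familiar as an upper bound for interior point methods [16], [17] and for the phases of simulated annealing [18]. Here it is the exact order of a black-box quantity. The algorithm establishes sharpness and is not meant for practical use.

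3) *Convex objectives without a growth condition.* The same law holds when the initial sublevel set is bounded, with $1/\varepsilon$ replaced by the speed-up over gradient descent. Theorem 2.2 gives the exact ranges.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\mathbb B$ for the closed unit ball, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants, respectively small and large, which may change from line to line. A minimizer of $L$ is denoted $\xi^*$, and $L^*=L(\xi^*)$.

## 2 Optimization with Few Oscillations

### 2.1 Problem Statement

Throughout, $n\ge2$ and $L:\mathbb R^n\to\mathbb R$ is convex with an $M$-Lipschitz gradient. We consider two classes, whose parameters are known to the algorithm.

- The class $\mathcal Q$ consists of those $L$ with $L(0)-L^*\le\Delta_0$ and $L(x)-L^*\ge\alpha|x-\xi^*|^2$ for all $x$. This is the growth condition of [1]. We put $\kappa=M/\alpha$. The target error is $\varepsilon\Delta_0$.
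- The class $\mathcal C$ consists of those $L$ with $\{L\le L(0)\}\subset R\mathbb B$. The target error is $\varepsilon MR^2$.

**Problem.** Find the least number of oscillations with which the target can be reached in $N$ steps.

### 2.2 Modeling

An algorithm queries points $\xi_0=0,\xi_1,\dots,\xi_N$ and receives $L(\xi_k)$ and $\nabla L(\xi_k)$. It is deterministic if each query is a function of the earlier answers. This covers sampled-data hybrid algorithms with arbitrary logic variables, timers and resets.

The *error* is $\min_kL(\xi_k)-L^*$, and a query attaining the minimum so far is a *record*. An *oscillation* is a strict interior local maximum of the sequence $L(\xi_0),\dots,L(\xi_N)$, after consecutive equal terms are merged. Peaks of every height count.

For either class, $m^*(N,\varepsilon)$ is the least $m$ such that some deterministic algorithm reaches the target with at most $m$ oscillations on every function of the class. It is infinite if no algorithm reaches the target.

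### 2.3 Design of the Algorithm

#### 2.3.1 The local walk

Let $L(p_0)>L(o)$, and let a ray from $o$ be given. Choose a plane that contains $p_0$ and the ray. Orient it so that the ray lies at an angle in $[0,\pi]$ from $p_0-o$.

At $p_k$, let $g_k$ be the component of $\nabla L(p_k)$ along the plane. Let $t_k$ be the rotation of $g_k/|g_k|$ by $\pi/2$. The *walk* queries $p_{k+1}=p_k+st_k$, where $s>0$ is a fixed step length. It ends when it meets the ray, and its last step is shortened if necessary.

#### 2.3.2 The global step

The global step jumps close to a center of gravity. The following lemma, proved in Appendix A, locates such a point from inexact information.

**Lemma 2.1 (Centering).** *Let $X$ be a convex body with centroid $\bar x$. Suppose that $\xi^*+a\mathbb B\subset X$, that $X$ lies in a known ball of radius $b$, and that $\eta=n^{-C}$. Suppose that a test of a point $x$ does one of the following:*

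- *it accepts $x$, and then $x\in\xi^*+(1+\eta)(X-\xi^*)$;*
- *it returns $g$ with $\langle g,y-x\rangle<0$ for all $y\in X$.*

*Then $n^{Cn}\ln(2b/a)$ tests suffice to compute a point of $(\bar x+X)/2$.*

#### 2.3.3 The supervisor

The algorithm runs in phases. A phase starts from a record $o_0$, with value $L_0$, and from numbers $\Delta,\rho$ such that
$$L_0-L^*\le\Delta,\qquad \{L\le L_0\}\subset o_0+\rho\mathbb B. \tag{1}$$
With $\eta$ from Lemma 2.1, put
$$\Lambda=2+\rho\sqrt{M/\Delta},\qquad J=\lceil12\sqrt n\rceil,\qquad \delta=\frac{\Delta}{4J},$$
$$G=2\sqrt{M\Delta},\qquad T=\lceil n^{Cn}\ln\Lambda\rceil,\qquad s=\frac{\eta\Delta}{32GT}.$$
Cycle $j$ starts with a record $o_j$ of value $L_j$ and ends with a query $y_j$. Let $\ell_j(x)=L(y_j)+\langle\nabla L(y_j),x-y_j\rangle$, and define
$$X_j=\{x:\ L(x)\le L_j+\delta,\ \ \ell_i(x)\le L_0-\Delta/2\ \text{ for all } i<j\}. \tag{2}$$

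**Algorithm 1 (one phase).** For $j=0,\dots,J-1$:

1. Move from $o_j$ in the fixed direction $\nabla L(o_j)$, with steps of length $s$, until $L\ge L_j+\delta$.
2. Apply Lemma 2.1 to $X_j$, answering a test of $x$ as follows.
   - If $x$ violates an affine constraint in (2), return the gradient of that constraint.
   - Otherwise, accept if $x=o_j$.
   - Otherwise, walk from the last query to a point $p$ on the ray from $o_j$ through $x$. Accept if $x\in[o_j,p]$, and return $\nabla L(p)$ if not.
3. Query the resulting point $y_j$ and update the record. End the phase if $L_{j+1}\le L_0-\Delta/4$.

The phase also ends if an instruction is undefined, if a cycle needs more than $T$ tests, or if $CJT^2\Lambda/\eta$ queries have been made.

### 2.4 Main Result

**Theorem 2.2 (Square-root law).** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$, $N\ge1$ and $0<\varepsilon\le c$.*

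1) *On $\mathcal Q$ with $\kappa\ge Cn^4$,*
$$m^*(N,\varepsilon)\ge c\sqrt n\ln\frac1\varepsilon\quad\text{if } N\le \frac{c\kappa}{n^4}\ln\frac1\varepsilon,$$
$$m^*(N,\varepsilon)\le C\sqrt n\ln\frac1\varepsilon\quad\text{if } N\ge n^{Cn}\sqrt\kappa\,\ln^2\!\kappa\,\ln\frac1\varepsilon .$$

2) *On $\mathcal C$ with $N\varepsilon\le cn^{-8}$,*
$$m^*(N,\varepsilon)\ge c\sqrt n\ln\frac1{N\varepsilon}.$$
*If also $N\ge n^{Cn}\varepsilon^{-1/2}\ln^2(1/\varepsilon)$, then $m^*(N,\varepsilon)\le C\sqrt n\ln\frac1{N\varepsilon}$.*

For fixed $n$ and large $\kappa$, both bounds in item 1 apply over nearly the whole range from $\sqrt\kappa$ to $\kappa$ queries per halving. In item 2, take $\varepsilon=N^{-p}$ with $1<p<2$ and $N$ large in terms of $n$ and $p$. Then $m^*=\Theta((p-1)\sqrt n\ln N)$. The lower bound also applies to $p\ge2$.

## 3 Proof of Theorem 2.2

The proof has the following parts.

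- Sections 3.1 and 3.2 analyze the walk and a phase.
- Section 3.3 describes the rules followed by the adversary.
- Section 3.4 implements these rules in large dimension. Appendix B treats the remaining dimensions.
- Section 3.5 collects the bounds.

The square root comes from a balance. A query near the centroid that lowers the record by only $\Delta/t$ shrinks the volume of the candidate set by a factor exponential in $t$. A phase ends after about $t$ such decreases or about $n/t$ such cuts.

### 3.1 Properties of the Local Walk

**Lemma 3.1.** *The walk is well defined and its values never decrease. If $|\nabla L(p_i)|\le G$ for $i\le k$, then $L(p_k)\le L(p_0)+2\pi sG$. The length of the path $p_0,\dots,p_k$ is at most $5\sqrt2$ times its diameter.*

*Proof.* Since $t_i\perp\nabla L(p_i)$, convexity gives $L(p_{i+1})\ge L(p_i)$. Hence
$$\langle g_i,p-o\rangle=\langle g_i,p_i-o\rangle\ge L(p_i)-L(o)>0\qquad\text{for } p\in[p_i,p_{i+1}]. \tag{3}$$
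Thus $g_i\ne0$, and the polar angle about $o$ increases along the path. It increases by at most $\pi$ before the walk ends.

Monotonicity of the gradient gives $\langle g_{i+1},t_i\rangle\ge0$. So the direction of $g_{i+1}$ is that of $g_i$ rotated by some $a_i\in[0,\pi]$. By (3), both vectors make an acute angle with $p_{i+1}-o$. By induction, the accumulated angle of $g_i$ stays within $\pi/2$ of the polar angle. Therefore $\sum_ia_i\le2\pi$.

The bound on the values now follows from
$$L(p_{i+1})-L(p_i)\le s\langle g_{i+1},t_i\rangle\le sGa_i .$$
Finally, the path splits into at most five consecutive parts, on each of which the direction varies by at most $\pi/2$. Each part has length at most $\sqrt2$ times the distance between its ends. ∎

### 3.2 Properties of a Phase

**Proposition 3.2.** *A phase makes at most $n^{Cn}\Lambda\ln^2\Lambda$ queries, of which at most $2J$ have a lower value than the preceding query. Under (1), it ends with error at most $3\Delta/4$.*

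*Proof.* The query bound is built into the algorithm. By convexity and Lemma 3.1, only the first and last queries of a cycle can lower the value.

For the last claim we may assume $L_0-L^*>3\Delta/4$. We must show that the phase ends through the criterion in step 3. Until it does, $L_j>L_0-\Delta/4$.

*Step 1: geometry.* Let $S=\{L\le L_0+\Delta/2\}$. Convexity gives $(\xi^*+S)/2\subset\{L\le L_0\}$, so $S\subset o_0+3\rho\mathbb B$. On $S$ we have $|\nabla L|^2\le2M(L-L^*)\le3M\Delta$. Hence $|\nabla L|\le G$ within distance $s$ of $S$. Since $\ell_i\le L$,
$$\xi^*+\sqrt{\Delta/(2M)}\,\mathbb B\subset\{L\le L^*+\Delta/4\}\subset X_j\subset S. \tag{4}$$
So Lemma 2.1 needs at most $T$ valid tests.

*Step 2: the tests are valid.* The initial climb overshoots $L_j+\delta$ by at most $sG$. Apply Lemma 3.1 inductively, one query at a time. All points of the first $T$ walks then lie in $S$ and satisfy
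$$L_j+\delta\le L\le L_j+\delta+(1+2\pi T)sG\le L_j+\delta+\eta\Delta/4 .$$
An accepted point satisfies the same upper bound, as well as the affine constraints in (2). Since $L_j-L^*\ge\Delta/2$, it lies in $\xi^*+(1+\eta)(X_j-\xi^*)$.

If $x$ lies beyond $p$ on the ray, then
$$\langle\nabla L(p),x-p\rangle>0\ge\langle\nabla L(p),y-p\rangle\qquad\text{for all } y\in X_j .$$
Rejections are therefore valid too. Each walk and each climb has length at most $45\rho+s$, so the query budget is not exhausted.

*Step 3: volume.* The affine function $Y=L_j+\delta-\ell_j$ is nonnegative on $X_j$. Let $\bar Y$ be its mean over $X_j$, and put $d_j=L_j-L_{j+1}$. Lemma 2.1 gives
$$\bar Y\le2Y(y_j)\le2(\delta+d_j).$$
The fraction of $X_j$ on which $Y\ge t$ is a log-concave function of $t$, by the Brunn–Minkowski inequality. It equals $1$ at $t=0$ and is at most $1/2$ at $t=2\bar Y$. Hence it is at most $2^{1-t/(2\bar Y)}$ for all $t\ge0$. Since $X_{j+1}\subset X_j\cap\{Y\ge\Delta/4\}$,
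$$\log_2\frac{\operatorname{vol}X_j}{\operatorname{vol}X_{j+1}}\ge\frac{\Delta}{16(\delta+d_j)}-1 .$$

Suppose that all $J$ cycles fail the criterion in step 3. Then $\sum_j(\delta+d_j)\le\Delta/2$, and the Cauchy–Schwarz inequality yields
$$\log_2\frac{\operatorname{vol}X_0}{\operatorname{vol}X_J}\ge\frac{J^2}8-J\ge6n .$$
But $L\le L^*+\Delta/4$ on $\xi^*+(X_0-\xi^*)/5$. By (4) this set lies in $X_J$, so the left side is at most $n\log_25$. This is a contradiction. ∎

### 3.3 Rules of the Adversary

Both lower bounds follow from the next statement.

**Proposition 3.3.** *Let $n\ge2$ and $0<\gamma\le cn^{-4}$. For every deterministic algorithm and every $N$, there is a convex function $E$ on $\mathbb R^n$ with $(1/\gamma)$-Lipschitz gradient such that $E(0)-E^*\le1$, $E(x)-E^*\ge c|x-\xi^*|^2$ for all $x$, and*
$$\min_{k\le N}E(\xi_k)-E^*\ge c\exp\Big(-C\,\frac{m+n^4\gamma N}{\sqrt n}\Big).$$
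*Here $m$ is the number of oscillations of the algorithm on $E$.*

The adversary maintains a finite convex function $\varphi$, which it raises from time to time. It answers with the Moreau envelope
$$E_\varphi(x)=\min_y\Big\{\varphi(y)+\frac{|y-x|^2}{2\gamma}\Big\}.$$
This function is convex. Its gradient is $(1/\gamma)$-Lipschitz and equals $(x-p)/\gamma$, where $p$ attains the minimum.

**Lemma 3.4 (Consistency).** *Let $\varphi$ have a subgradient of norm at most $H$ at $x$. Then $\varphi(x)-\gamma H^2/2\le E_\varphi(x)\le\varphi(x)$.*

*Suppose also that $\tilde\varphi$ is convex and $\varphi\le\tilde\varphi\le\max\{\varphi,\chi\}$, where $\chi$ is $H$-Lipschitz and $\chi(x)\le E_\varphi(x)-2\gamma H^2$. Then $E_\varphi$ and $E_{\tilde\varphi}$ have the same value and gradient at $x$.*

*Proof.* The first claim follows from $\varphi(y)\ge\varphi(x)-H|y-x|$. Monotonicity of $\partial\varphi$ gives $|p-x|\le\gamma H$. Hence $\chi(p)\le\varphi(x)-\gamma H^2\le\varphi(p)$. So $\tilde\varphi(p)=\varphi(p)$, and $p$ is still the minimizer. ∎

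The adversary works in *rounds*. A round has the following data:

- a level $\lambda$, a unit $D>0$ and a threshold $K$;
- a margin $\mu>0$ and a time limit $B\ge1$, with $B\mu\le1/100$;
- a family $\mathcal W$ of affine functions and a cap $\bar f\in(0,\infty]$.

The *depth* of a value $v$ is $(\lambda-v)/D$. The *tentative depth* of a query is the depth of $E_\varphi$ there, before $\varphi$ is changed. A *wall* is a function
$$x\mapsto\lambda-D\,(h+W(x)),\qquad W\in\mathcal W,\quad h\ge3 .$$
To add a wall is to replace $\varphi$ by the maximum of $\varphi$ and the wall.

Queries are answered without any change until one has tentative depth greater than $1$. This query starts the *run* $y_1,y_2,\dots$ of the round. Put $\tau_0=1$ and $f_0(W)=-2$. The first applicable rule below is used for $y_k$.

**(R1)** If the tentative depth is less than $\tau_{k-1}$, answer and end the round.

**(R2)** If $W(y_k)\le f_{k-1}(W)-\mu$ for some $W\in\mathcal W$, add its wall with $h=\tau_{k-1}-f_{k-1}(W)$. Answer and end the round.

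**(R3)** Otherwise, if $\tau_{k-1}<K$ and the tentative depth exceeds $K+3$, first apply a *stop*, which is specified in each construction. Answer, let $\tau_k$ be the depth of the answer, and put
$$f_k(W)=\min\{f_{k-1}(W)+\tau_k-\tau_{k-1},\ \ W(y_k)-\mu,\ \ \bar f\}. \tag{5}$$
End the round if $k=B$.

In both constructions $W(y_1)\ge-1$, so (R3) applies to $y_1$. The depths $\tau_k$ will be nondecreasing.

By (5), $\tau_k-f_k(W)$ is nondecreasing in $k$, starts at $3$, and is at least $\tau_k+\mu-W(y_k)$. So the wall added in (R2) has two properties:

- It lies at least $\mu D$ below the value reported at each earlier point of the run.
- At $y_k$ it lies at least $\mu D$ above the preceding answer.

The next lemma describes a run that avoids (R1) and (R2).

**Lemma 3.5 (Slack).** *Suppose that neither (R1) nor (R2) applies to $y_1,\dots,y_t$. Put $y(\theta)=y_k$ for $\theta\in(\tau_{k-1},\tau_k]$. Let $W\in\mathcal W$ satisfy $W(y_t)+2t\mu<\bar f$. Then there is a nonincreasing, piecewise linear function $g$ on $(1,\tau_{t-1}]$ such that*
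$$\big(W(y_t)-W(y(\theta))\big)_+\le g(\theta)\le W(y_t)+2+2t\mu .$$
*Moreover, for almost every $\theta$,*
$$g'(\theta)=-1\qquad\text{or}\qquad g(\theta)\le W(y_t)-W(y(\theta))+2t\mu .$$

*Proof.* Write $f_k=f_k(W)$. Since (R2) never applies, $W(y_k)>f_{k-1}-\mu$ for $k\le t$. By (5), $f_k\ge f_{k-1}-2\mu$. Hence
$$g_k=W(y_t)-f_k+2\mu(t-k),\qquad 0\le k<t,$$
is nonincreasing, and $g_{t-1}>0$. In particular $f_k<\bar f$, so the cap in (5) is never active. For $k\ge1$ we also have $g_k\ge W(y_t)-W(y_k)$.

Define $g(\theta)=\max\{g_{k-1}-(\theta-\tau_{k-1}),\,g_k\}$ on $(\tau_{k-1},\tau_k]$. If the first term attains the minimum in (5), then $g'=-1$ on this interval. If the second term does, then $g_k\le W(y_t)-W(y_k)+2t\mu$. The claims follow. ∎

### 3.4 Proof of Proposition 3.3 in Large Dimension

Put $d=n+1$ and identify $\mathbb R^n$ with $\{x\in\mathbb R^d:\sum_ix_i=0\}$. Let
$$K=4500,\qquad \sigma=4\sqrt{(K+5)/d},\qquad \omega=\gamma d^2 .$$
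In this section $d$ is large enough that $\sigma\le1/4$. Put $r_j=(1-\sigma)^j$ and $\lambda_j=r_j^2$. Round $j\ge0$ uses
$$\lambda=\lambda_j,\qquad D=\frac{\sigma\lambda}{K+5},\qquad \mu=\frac{10\omega\lambda}{D},\qquad \bar f=\infty,\qquad B=\Big\lfloor\frac{c_1}{\gamma d^4}\Big\rfloor .$$
Here $\lambda/D=O(\sqrt d)$ and $\mu=O(\gamma d^{5/2})$. So we can fix an absolute constant $c_1>0$ such that
$$16dB\mu\,\lambda/D\le1. \tag{6}$$
The assumption on $\gamma$ ensures $B\ge1$. The next level $\lambda_{j+1}$ has depth at least $K+5$.

#### 3.4.1 The function

The function $\varphi$ is the maximum of the walls added so far and
$$\psi(x)=\min\{v\ge0:\ x_i\le b_i(v)\text{ for all }i\}.$$
Initially $b_i(v)=(\sqrt v+1)/d$. A *kink* on coordinate $i$ in round $j$ subtracts
$$\tfrac12\sigma r_j\,(1-v/\lambda_{j+1})_+$$
from $b_i(v)$. Every round makes exactly two kinks. After the last query, we make the remaining kinks of all rounds $j\ge0$ on coordinate $1$.

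Each $b_i$ is continuous and concave, and $b_i(v)-\sqrt v/d$ is nondecreasing. Therefore $\psi$ is convex and $\sqrt\psi$ is $d$-Lipschitz. Kinks of rounds $j,j+1,\dots$ leave $b$ unchanged on $[\lambda_{j+1},\infty)$. They raise $\psi$ to at most $\max\{\psi,\lambda_{j+1}\}$.

Since $\sum_j\sigma r_j=1$, the final functions $b_i$ satisfy
$$\sum_ib_i(v)=\sqrt v+\sum_{j\ge0}\sigma r_j\min\{1,v/\lambda_{j+1}\}\in[\sqrt v,\,4\sqrt v]. \tag{7}$$
For the upper bound, split the series according to whether $r_{j+1}\le\sqrt v$. Each part is a geometric sum bounded by $\sqrt v/(1-\sigma)$.

By (7), $\xi^*=b(0)$ lies in $\mathbb R^n$. Both $\xi^*$ and $x$ lie in the simplex $\{\psi\le\psi(x)\}$, whose diameter is at most $4\sqrt{2\psi(x)}$. Thus the final $\psi$ satisfies
$$\psi(\xi^*)=0,\qquad \psi(x)\ge|x-\xi^*|^2/32. \tag{8}$$

#### 3.4.2 The walls

Fix round $j$ and put $Z=\sum_ib_i(\lambda)$, so that $r_j\le Z\le4r_j$. Let
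$$z(x)=(b(\lambda)-x)/Z .$$
These are barycentric coordinates for the simplex $\{\psi\le\lambda\}$.

Let $b_i'$ be the right derivative of $b_i$ at $\lambda$. Concavity and $\sum_ib_i(0)\ge0$ give $\sum_ib_i'\le Z/\lambda$. So the set
$$F=\{i:\ b_i'\le4Z/(d\lambda)\}$$
has at least $3d/4$ elements. The family $\mathcal W$ consists of the functions
$$W_{i,p}(x)=d\,z_i(x)+66\sum_{l=1}^d(1+p_l)\,z_l(x),\qquad i\in F,\quad p\in\{-1,1\}^d .$$

A stop at $y_k$ adds the wall with $p=(-1,\dots,-1)$ and $h=K+1$, where $i\in F$ minimizes $z_i(y_k)$. Whenever a wall with index $i$ is added, we also make a kink on coordinate $i$. We show below that a stop gives $\tau_k\ge K$, so a round adds at most two walls. Its unused kinks are made on coordinate $1$ when it ends.

After the accompanying kink, every $x$ with $\psi(x)\le\lambda_{j+1}/2$ has $z(x)\ge0$ and $z_i(x)\ge\sigma/16$. At such a point the wall is at most
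$$\lambda-Dd\sigma/16=0 .$$
So all walls are nonpositive at $\xi^*$, and a wall of round $j$ is positive only where $\psi\ge\lambda_j/4$. Its gradient has norm at most $D(d+132\sqrt d)/Z\le dr_j$.

It follows that $\varphi$ always has a subgradient of norm at most $2d\sqrt{\varphi(x)}$ at $x$. By Lemma 3.4,
$$(1-2\omega)\varphi\le E_\varphi\le\varphi. \tag{9}$$
In particular, a query of tentative depth greater than $1$ has $\psi\le\lambda$, and hence $z\ge0$.

At a stop we therefore have $dz_i(y_k)\le4/3$. By (9), the depth of the answer then lies in $[K,K+3]$. Consequently, with or without a stop, the first point of a run whose depth is at least $K$ has depth at most $K+3$.

#### 3.4.3 A run stalls

**Lemma 3.6 (Stalling).** *Suppose that neither (R1) nor (R2) applies to $y_1,\dots,y_t$, where $t\le B$ and $\tau_{t-1}\ge K$. Then*
$$|z(y_t)-z(y(K))|_1\le t\mu .$$

*Proof.* Let $w(\theta)=z(y_t)-z(y(\theta))$. Its coordinates sum to zero. Let $\Gamma_{i,p}$ be the sum of the two functions given by Lemma 3.5 for $W_{i,p}$ and $W_{i,-p}$. It is nonnegative and nonincreasing, and
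$$66\langle p,w(\theta)\rangle+d\,w_i(\theta)\le\Gamma_{i,p}(\theta)\le2dz_i(y_t)+137. \tag{10}$$
For almost every $\theta$,
$$\Gamma_{i,p}'(\theta)\le-1\qquad\text{or}\qquad\Gamma_{i,p}(\theta)\le2d|w_i(\theta)|+4t\mu. \tag{11}$$

Put $A_\nu=140\cdot4^{-\nu}$ and $T_\nu=2^{\nu+3}A_\nu$. Let $\theta_0=1$ and $\theta_{\nu+1}=\theta_\nu+2T_\nu$. Then $\theta_\nu<4481<K$ for all $\nu$. Consider the following statement.

> $(P_\nu)$ For every $p$ there is a set $I\subset F$ with $|I|\ge(\frac12+2^{-\nu-2})d$ and $\sum_{i\in I}\Gamma_{i,p}(\theta_\nu+)\le dA_\nu$.

By (10), $(P_0)$ holds with $I=F$.

Assume $(P_\nu)$ and let $\theta\in(\theta_\nu,K]$. Choose $p$ with $\langle p,w(\theta)\rangle=|w(\theta)|_1$, and sum (10) over the corresponding set $I$. This gives $33d|w(\theta)|_1\le dA_\nu+d|w(\theta)|_1$. Hence
$$|w(\theta)|_1\le A_\nu/32\qquad\text{for all }\theta\in(\theta_\nu,K]. \tag{12}$$

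We next show that $(P_\nu)$ implies $(P_{\nu+1})$ when $A_\nu\ge32t\mu$. Fix any $p$ and its set $I$. Discard the indices with $\Gamma_{i,p}(\theta_\nu+)>T_\nu$. There are at most $2^{-\nu-3}d$ of them.

For a remaining index, the first alternative in (11) holds on a subset of $(\theta_\nu,\theta_{\nu+1})$ of measure at most $T_\nu$. So the second holds on a subset of measure at least $T_\nu$. By monotonicity,
$$\Gamma_{i,p}(\theta_{\nu+1}+)\le4t\mu+\frac{2d}{T_\nu}\int_{\theta_\nu}^{\theta_{\nu+1}}|w_i(\theta)|\,d\theta .$$
By (12), the sum over the remaining indices is at most $4t\mu d+dA_\nu/8\le dA_{\nu+1}$. This proves $(P_{\nu+1})$.

The induction thus reaches the first $\nu$ with $A_\nu<32t\mu$. For this $\nu$, (12) at $\theta=K$ gives the claim. ∎

In the situation of Lemma 3.6 we have $|y_t-y(K)|\le4r_jB\mu$. The function $\varphi$ has a subgradient of norm at most $2dr_j$ at $y(K)$. By (9) and (6), the depth of $y_t$ is at most
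$$K+3+(8dB\mu+2\omega)\lambda/D\le K+4 .$$

Rule (R1) produces a rise in value by definition. So does (R2): if $v\le\lambda$ is the preceding answer, the new answer is at least $(1-2\omega)(v+10\omega\lambda)>v$. Hence all answers of round $j$ have depth at most $K+4$, and their values are at least $\lambda_{j+1}+D$.

#### 3.4.4 Earlier answers remain valid

Consider a change made in round $j$, and an earlier query $x$ with reported value $v$. Then $v\ge\lambda_{j+1}+D$, which implies $\lambda_{j+1}\le(1-10\omega)v$.

Apply Lemma 3.4 with $H=2d\sqrt{\varphi(x)}$. Take for $\chi$ the maximum of $\lambda_{j+1}$ and the new wall, if there is one. Since $2\gamma H^2\le10\omega v$, it suffices to show that the wall is at most $(1-10\omega)v$ at $x$.

Suppose that $x$ belongs to the current run. Then the wall is at most $v-\mu D$ at $x$, which is enough. For (R2) this was noted in Section 3.3. For a stop it holds because $x$ has depth less than $K$ and $z(x)\ge0$.

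Otherwise $v\ge\lambda-D$. Concavity gives $x_l-b_l(\lambda)\le b_l'\,(\psi(x)-\lambda)_+$ for every $l$. Since $i\in F$, the wall at $x$ is at most
$$\lambda-3D+\frac{136D}{\lambda}(\psi(x)-\lambda)_+\ \le\ \lambda-3D+\frac{v-\lambda+D}2+2\omega v\ \le\ (1-10\omega)v .$$
The first inequality uses $\psi(x)\le(1+4\omega)v$. The second uses $12\omega\le1/2$ and $12\omega\lambda\le2D$.

#### 3.4.5 Counting rounds

Let $E$ be the envelope of the final $\varphi$. By Section 3.4.4, it reproduces all the answers. By (8) and (9), $E^*=0$ and $E(x)\ge|x-\xi^*|^2/64$. The first query triggers a stop, so $E(0)\le1$.

Suppose that $j$ rounds have been completed after the last query. At most $(N+1)/B$ of them reached the time limit, and the others ended with a rise. The run of the following round starts below every value of the preceding round. So each of these rises, except possibly the last, is followed by a fall before the next one. Hence
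$$j\le m+1+(N+1)/B .$$
The error is at least $\lambda_{j+1}\ge e^{-3\sigma(j+1)}$. Since $\sigma=O(n^{-1/2})$, this proves Proposition 3.3 for all $n$ above an absolute constant. Appendix B completes the proof.

### 3.5 Completion of the Proof

*Upper bounds.* On $\mathcal Q$, start with $\Delta=\Delta_0$ and use $\rho=2\sqrt{\Delta/\alpha}$, so that $\Lambda=2+2\sqrt\kappa$. Replace $\Delta$ by $3\Delta/4$ after each phase. By Proposition 3.2, $O(\ln(1/\varepsilon))$ phases suffice, and each contributes at most $2J$ oscillations.

On $\mathcal C$, first take $\lfloor N/2\rfloor$ gradient steps of size $1/M$. They never raise the value, and they reduce the error to at most $2MR^2/N$. Then run phases from $\Delta=2MR^2/N$ with $\rho=2R$. There are $O(\ln(1/(N\varepsilon)))$ phases. Their query counts sum geometrically to at most $n^{Cn}\varepsilon^{-1/2}\ln^2(1/\varepsilon)$.

In both cases, an algorithm that finishes early repeats its last query.

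*Lower bounds.* Apply Proposition 3.3 after the scaling $L(x)=Ma^2\gamma E(x/a)$.

On $\mathcal Q$, take $\gamma=C/\kappa$ and $Ma^2\gamma=\Delta_0$. Then $L\in\mathcal Q$, and reaching the target requires
$$m\ge c\sqrt n\ln(c/\varepsilon)-Cn^4N/\kappa .$$

On $\mathcal C$, take $\gamma=c/(n^4N)$ and $a=cR$. The growth of $E$ gives $L\in\mathcal C$, and reaching the target requires
$$m\ge c\sqrt n\ln\frac{c}{n^4N\varepsilon}.$$
Under the hypotheses of the theorem, these are the stated bounds. ∎

## 4 Extensions

The factor $n^{Cn}$ comes only from the grid used in Lemma 2.1. Random sampling removes it.

**Proposition 4.1.** *The upper bounds of Theorem 2.2 hold with $n^{Cn}$ replaced by $(n\ln(1/\varepsilon))^C$, for a randomized algorithm that always respects the oscillation bound and reaches the target with probability at least $3/4$.*

*Proof.* We use the following result of Applegate and Kannan [21]. Let $V$ be convex and $H$-Lipschitz on a cube of side $b$. Consider the lazy nearest-neighbor Metropolis chain with weights $e^{-V}$ on a grid of mesh $\zeta\le c/(nH)$. From any start, it is within total variation $\beta$ of its stationary law after a number of steps polynomial in $n$, $b/\zeta$ and $\ln(1/\beta)$.

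Round $X$ as in Appendix A, so that $a_1\mathbb B\subset X\subset\mathbb B$. Let $V$ be the gauge of $X$, which is $(1/a_1)$-Lipschitz. A random point with density proportional to $e^{-V}$ is the product of a uniform point of $X$ and an independent $\mathrm{Gamma}(n+1)$ variable. Its mean is therefore $(n+1)\bar x$. By Appendix A, it suffices to estimate this mean within $a_1$.

Restricting to a centered cube of side $Cn$ and a grid of mesh $n^{-C}$ changes the mean by at most $a_1/2$. By the mixing bound and Chebyshev's inequality, $(n/\beta)^C$ steps of independent chains give the required estimate with probability $1-\beta/2$.

Bisection along a ray evaluates $V$ to relative error $O(\eta/a_1)$ with $O(\ln(n/\eta))$ tests. So each acceptance probability is computed within $n^C\eta$. Take $\eta=(\beta/n)^{C}$ with a large enough exponent. Then the exact and computed chains can be coupled to agree throughout with probability $1-\beta/2$.

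Thus Lemma 2.1 holds with probability $1-\beta$, with this $\eta$ and with $(n/\beta)^C$ in place of $n^{Cn}$. The proof of Proposition 3.2 is unchanged. Choose $\beta=c/(\sqrt n\ln(1/\varepsilon))$ and take a union bound over all cycles. ∎

We do not know whether randomized algorithms obey the lower bound, since the adversary adapts to the queries. We also leave open the exact number of oscillations when $N$ is below the thresholds of the upper bounds in Theorem 2.2.

## 5 Conclusion

In every dimension $n\ge2$, no deterministic supervisor can guarantee a large speed-up over gradient descent on ill-conditioned problems with a number of oscillations that stays bounded as the accuracy grows. In the ranges of Theorem 2.2, order $\sqrt n$ oscillations per halving of the error are necessary. They are also sufficient, and they are attained by uniting a local motion along level sets with occasional global jumps.

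## Appendix A: Proof of Lemma 2.1

*Rounding.* Maintain an ellipsoid containing $X$, and use affine coordinates in which it is $\mathbb B$. Test the $2n$ points $\pm e_i/(2n)$.

A rejection places $X$ in a half-space $\{y:\langle g,y\rangle\le|g|/(2n)\}$. The part of $\mathbb B$ in this half-space lies in an ellipsoid of volume at most $e^{-c/n}\operatorname{vol}\mathbb B$. This is the shallow-cut lemma [19, Section 3.3]. Hence all $2n$ points are accepted after $O(n^2\ln(2b/a))$ updates.

Accepted points lie in $X+2\eta\mathbb B$, and their convex hull contains $2a_1\mathbb B$, where $a_1=n^{-3/2}/4$. For $\eta\le a_1/2$, it follows that $a_1\mathbb B\subset X\subset\mathbb B$.

*Required accuracy.* The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(n+1)$ times the corresponding width [20]. So $\bar x+\frac{2a_1}{n+1}\mathbb B\subset X$. Every point within $a_1/(n+1)$ of $\bar x$ therefore lies in $(\bar x+X)/2$.

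*Grid.* Test all points of $\eta\mathbb Z^n\cap\mathbb B$. There are at most $n^{Cn}$ of them, and all those in $X$ are accepted. Let $U$ be the union of the grid cubes centered at accepted points. Then
$$(1-\eta')X\subset U\subset(1+\eta')X,\qquad \eta'=3\eta\sqrt n/a_1 .$$
So the centroid of $U$ is within $Cn\eta'$ of $\bar x$. This is at most $a_1/(n+1)$ when the exponent in $\eta=n^{-C}$ is large enough. ∎

## Appendix B: Proof of Proposition 3.3 in Small Dimension

For every $n\ge2$ we obtain the error bound $c\exp(-C(m+\gamma N))$. This suffices when $n$ is below an absolute constant.

*The rounds.* Let $\beta=10^{-4}$ and $r_j=\beta^j$. Round $j$ has a center $o_j$ and a floor $a_j$. It begins by replacing $\varphi$ with the maximum of $\varphi$ and the cone $a_j+r_j|x-o_j|$. Initially $\varphi$ is the maximum of the cones with $j\le0$. For these, $o_j=0$, $a_0=0$, and $a_{j+1}=a_j+r_j^2/2$ for $j<0$.

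We describe round $j$ in the coordinates $(x-o_j)/r_j$ and the values $(v-a_j)/r_j^2$. This scaling commutes with taking the envelope, and the current cone becomes $|x|$. Use the rules of Section 3.3 with
$$\lambda=1,\qquad D=\tfrac1{100},\qquad K=8,\qquad \bar f=\tfrac35,\qquad \mathcal W=\{\langle u,\cdot\rangle:|u|=1\}.$$
When the round ends, the next center $o'$ and floor $a'$ will satisfy
$$|o'|\le1,\qquad 0\le a'\le1,\qquad \varphi\le a'\text{ on }o'+4\beta\mathbb B,\qquad v\ge a'+10^{-3} \tag{13}$$
for all values $v$ reported so far. These conditions also hold for the cones with $j<0$. They imply that at the start of each round $\varphi(x)=|x|$ on $4\mathbb B$ and all earlier values are at least $1$.

*Growth and slopes.* Consider a round whose radius is $r\ge1$ in the current units. By (13), its center has norm at most $2r$ and its floor is at least $-2r^2$. So its cone is at least $r(|x|-4r)$. For $|x|\ge8$, choose the round with $\beta|x|/8<r\le|x|/8$. For $|x|<8$, use the current cone. This gives
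$$\varphi(x)\ge\beta|x|^2/16. \tag{14}$$

The cone and any wall of an earlier round of radius $r$ are $r$-Lipschitz. By (13), they are nonpositive on $2\beta r\mathbb B$. Hence $\varphi$ has a subgradient at $x$ of norm at most $H=\max\{1,|x|/\beta\}$.

Write $v=E_\varphi(x)$. By (14) and Lemma 3.4, both $\varphi(x)-v$ and $2\gamma H^2$ are at most $C_1\gamma(1+v)$, for an absolute constant $C_1$. Put $\mu=400C_1\gamma$ and $B=\lfloor10^{-4}/\mu\rfloor$. Since $\mu D=4C_1\gamma$, rule (R2) produces a rise.

*Consistency.* We check the hypothesis of Lemma 3.4 at an earlier query $x$ with reported value $v$.

- For a wall and a point of the current run, the margin $\mu D$ suffices.
- For a wall and any other query, $v\ge1-D$. The wall is at most $1-3D+D\varphi(x)$, and $v-(1-3D+Dv)\ge D(1+v)/2$.
- The next cone is at most $a'+\beta(\varphi(x)+1)\le a'+2\beta(1+v)$. By (13), $v-a'\ge(1+v)/2001$.

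For small $\gamma$, the new function is in each case at most $v-C_1\gamma(1+v)$, as required.

*Stops.* A stop at $y_k$ abandons the round before $y_k$ is answered. Take $a'=1-9D$, and take for $o'$ any point at distance $0.9\beta$ from $y_k$. Earlier answers have depth less than $8$, and $y_k$ has tentative depth greater than $11$. So (13) holds.

Then treat $y_k$ as the first query of the new round. Its depth there lies in $[10,11]$. Thus $\tau_1\ge K$, and the new round cannot be abandoned.

*Stalling.* Suppose that neither (R1) nor (R2) applies to $y_1,\dots,y_t$, where $t\le B$ and $\tau_{t-1}\ge8$. Take a plane through the origin that contains $y_t$ and $y(8)$. Choose unit vectors $u_1,u_2,u_3$ in it at mutual angles $2\pi/3$, with $y_t=-|y_t|u_1$. Then $\langle u_i,y_t\rangle\le1/2$, so Lemma 3.5 applies to all three.

Since $u_1+u_2+u_3=0$, the sum of the three slack functions is at most $6+6t\mu<7$. It decreases at rate at least $1$ while it exceeds $6t\mu$. So it is at most $6t\mu$ at $\theta=8$. Hence $\langle u_i,y_t-y(8)\rangle\le6t\mu$ for each $i$, which gives $|y_t-y(8)|\le12B\mu$.

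The depth of $y(8)$ is at most $11$. Therefore every answer of the round has depth at most $12$.

*Other endings.* Suppose that the round is not abandoned, and let $\tau\in[1,12]$ be the largest of the depths $\tau_k$. Put $a'=1-D(\tau+0.1)$.

If no wall was added, take $o'=0$. If (R2) added the wall of $\langle u,\cdot\rangle$, take $o'=3u/4$. Because of the cap, this wall has depth at least $\tau+0.15-4\beta$ on $o'+4\beta\mathbb B$. In both cases the cone is at most $3/4+4\beta<a'$ on that ball, so (13) holds.

*Counting.* Suppose that $j$ rounds have ended after the last query. End the current round and add the next cone. Its center minimizes $\varphi$, and (14) gives quadratic growth of $E=E_\varphi$ with an absolute constant. In the original units, $E(0)-E^*\le1$ and the error is at least $\beta^{2j+2}$.

No two consecutive rounds are abandoned. Every other round reaches the time limit or ends with a rise. Counting as in Section 3.4.5 gives
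$$j\le2\big(m+1+(N+1)/B\big)+1 ,$$
which proves the bound. ∎
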